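# Random sections preserve low-dimensional structure: robust testing without a surface area bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear $k$-junta is a function of the form $h(Wx)$, where $W$ is a $k\times n$ matrix and $h$ is called the link. De, Mossel and Neeman showed that, over Gaussian space, classes of linear $k$-juntas with surface area at most $s$ can be tolerantly tested with $k^{\mathrm{poly}(s/\epsilon)}$ queries. We show that the ambient dimension can be removed with no smoothness assumption at all.

Let $f:\mathbb R^n\to[-1,1]$ be any Borel function, and let $G$ be an $n\times m$ Gaussian matrix with $n\ge m\ge Ck^4/\epsilon^6$. Consider the *section* $u\mapsto f(Gu)$ on the unit sphere of $\mathbb R^m$. We prove that, with probability $0.99$, simultaneously for all Borel links $h:\mathbb R^k\to[-1,1]$, the function and its section have the same maximum correlation with juntas of link $h$, up to $\epsilon$.

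Consequently, for any class of Boolean links and unrestricted $W$, the query complexity of tolerant testing in $\mathbb R^n$ is bounded by the VC sample bound in dimension $\mathrm{poly}(k/\epsilon)$. We obtain non-adaptive, fully noise tolerant testers that make

1. $\mathrm{poly}(k/\epsilon)$ queries for intersections of $k$ halfspaces, in place of $k^{\mathrm{poly}(\log k/\epsilon)}$;
2. $\mathrm{poly}(N/\epsilon)$ queries for ReLU classifiers with $N$ neurons, of arbitrary depth and with arbitrary weights.

We also estimate the largest Fourier coefficient of $f$ over all frequencies in $\mathbb R^n$ with $\exp(\mathrm{poly}(1/\epsilon))$ queries. All bounds concern queries and not running time.

## 1 Introduction

Suppose we can query a classifier on $\mathbb R^n$ and wish to know how well it can be imitated by a small model that reads only $k$ linear features of the input. Writing down the features costs at least $n$ numbers. One may still hope to estimate the quality of the best imitation with a number of queries independent of $n$. The known general methods achieve this by assuming that the small model is smooth. In this paper we separate the two issues: the dimension can always be reduced to $\mathrm{poly}(k/\epsilon)$, however rough the classifier and the model may be.

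### 1.1 Tolerant testing of linear juntas

Throughout, $x$ has the standard Gaussian law $\gamma_n$ and all functions are Borel. For a class $\mathcal C$ of links $h:\mathbb R^k\to[-1,1]$, put
$$\mathsf{Lin}_n(\mathcal C)=\{x\mapsto h(Wx):h\in\mathcal C,\ W\in\mathbb R^{k\times n}\},\qquad \rho_{\mathcal C}(f)=\sup_{h\in\mathcal C,\,W}\mathbf E[f(x)h(Wx)].$$
If $f$ and the links are $\{-1,1\}$-valued, the distance from $f$ to $\mathsf{Lin}_n(\mathcal C)$ is $(1-\rho_{\mathcal C}(f))/2$. Estimating this distance to any given additive error is equivalent to *fully noise tolerant* testing [PRR06].

Halfspaces can be tested in the noiseless setting with $\mathrm{poly}(1/\epsilon)$ queries [MORS10]. De, Mossel and Neeman [DMN19] introduced the testing problem for linear $k$-juntas and gave a noiseless tester with $\mathrm{poly}(ks/\epsilon)$ queries, where $s$ bounds the Gaussian surface area. They also showed that, without such a bound, finitely many queries do not suffice even for $k=1$ and $n=2$.

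Our starting point is their subsequent paper [DMN21]. It gives a fully noise tolerant tester with $k^{\mathrm{poly}(s/\epsilon)}$ queries for any rotation-invariant class of linear $k$-juntas of surface area at most $s$. We know of no later published improvement, and recent work on polytopes still invokes this tester [Nad26].

The bound is superpolynomial in $1/\epsilon$ already for intersections of two halfspaces. It is far larger in the motivating application of [DMN19, DMN21], the compression of deep networks. A ReLU network with $N$ neurons can have surface area $2^{\Omega(N)}$, by the sawtooth construction of [Tel16], and the bound is then doubly exponential in $N$.

### 1.2 Random sections

Let $G$ be an $n\times m$ matrix of independent standard Gaussians, and let $u$ have the uniform law $\sigma$ on $\mathbb S^{m-1}$. The *section* of $f$ is
$$f_G(u)=f(Gu).$$
One query to $f_G$ costs one query to $f$. Since $Gu\sim\gamma_n$ for each fixed $u$, a fixed junta that correlates with $f$ restricts to a junta that correlates with $f_G$.

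The difficulty is the converse. After seeing $G$, one may choose $k$ linear forms on $\mathbb R^m$ with unlimited precision, together with an arbitrary measurable link. We must show that none of these choices finds structure that is absent from $f$. No net of bounded size covers these choices.

### 1.3 Our results: dimension reduction without smoothness

**Definition 1.1.** Given $f$ and $G$, matrices $W\in\mathbb R^{k\times n}$ and $W'\in\mathbb R^{k\times m}$ are *$\epsilon$-matched* if

1. $(1-\epsilon)WW^T\preceq \frac1m W'W'^T\preceq(1+\epsilon)WW^T$, and
2. every $h:\mathbb R^k\to[-1,1]$ satisfies
$$\big|\mathbf E\,h(Wx)-\mathbf E_u h(W'u)\big|\le\epsilon,\qquad \big|\mathbf E[f(x)h(Wx)]-\mathbf E_u[f_G(u)h(W'u)]\big|\le\epsilon .$$

For Boolean $f$, the second condition implies that the labeled examples $(Wx,f(x))$ and $(W'u,f_G(u))$ are within total variation distance $\epsilon$.

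**Theorem 1.2 (Main theorem).** There is an absolute constant $C$ with the following property. Let $k\ge1$, $0<\epsilon<1/2$ and
$$n\ge m\ge m(k,\epsilon):=\lceil Ck^4/\epsilon^6\rceil .$$
For every $f:\mathbb R^n\to[-1,1]$, with probability at least $0.99$ over $G$, every $W$ is $\epsilon$-matched with some $W'$, and every $W'$ is $\epsilon$-matched with some $W$.

Thus a function and its section have essentially the same set of $k$-dimensional marginals. We do not claim that the exponents are optimal. Define $\rho_{\mathcal C}(f_G)$ in the same way as $\rho_{\mathcal C}(f)$, with $\sigma$ in place of $\gamma_n$. The following is immediate.

**Corollary 1.3.** On the event in Theorem 1.2, $|\rho_{\mathcal C}(f)-\rho_{\mathcal C}(f_G)|\le\epsilon$ for all classes $\mathcal C$ of links on $\mathbb R^k$. Hence any algorithm that estimates $\rho_{\mathcal C}$ on $\mathbb S^{m-1}$ yields one on $\mathbb R^n$, for every $n\ge m$, with the same number of queries and the same adaptivity. The error grows by at most $\epsilon$ and the failure probability by at most $0.01$.

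The corollary applies even to the class of all links, which is not testable. So the obstruction found in [DMN19] has nothing to do with large ambient dimension.

#### Testers with polynomially many queries

On the section we can afford to learn. We make the usual measurability assumptions on VC classes.

**Theorem 1.4.** Let $\mathcal C$ be a class of links $\mathbb R^k\to\{-1,1\}$, let $m=m(k,\epsilon)$, and suppose that $\mathsf{Lin}_m(\mathcal C)$ has VC dimension $v<\infty$. For every $n$ and every $f:\mathbb R^n\to\{-1,1\}$, the distance from $f$ to $\mathsf{Lin}_n(\mathcal C)$ can be estimated to $\pm\epsilon$, with probability $0.9$, from $O((v+1)/\epsilon^2)$ non-adaptive queries.

**Corollary 1.5.** Over Gaussian space of any dimension, the following classes have non-adaptive, fully noise tolerant testers with gap $\epsilon$.

1. Intersections of $k$ halfspaces, with $O(k^5\log(2k)/\epsilon^8)$ queries.
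2. The class $\mathsf{Lin}_n(\mathcal C)$, when the Boolean links are computed by a fixed program with at most $t$ real parameters and at most $t$ arithmetic operations and comparisons, with $\mathrm{poly}(kt/\epsilon)$ queries.
3. Signs of feedforward ReLU networks with $N$ neurons, of any depth and with any weights, with $\mathrm{poly}(N/\epsilon)$ queries. The same holds if the matrix of input weights is required to have rank at most $k\le N$.

Corollary 1.3 is also useful when no learning is possible. The periodic neurons $\cos(\langle w,x\rangle+b)$, with $w$ unrestricted, obey no common smoothness bound, and their signs have infinite VC dimension already on the line.

**Theorem 1.6.** For every $n$ and every $f:\mathbb R^n\to[-1,1]$, the quantity
$$\sup_{w\in\mathbb R^n}\big|\mathbf E[f(x)e^{i\langle w,x\rangle}]\big|$$
can be estimated to $\pm\epsilon$, with probability $0.9$, from $\exp(\mathrm{poly}(1/\epsilon))$ non-adaptive queries.

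#### Learning the link

In [DMN21] the rows of $W$ are required to be orthonormal. A section preserves orthonormality only approximately, so in this setting we do use smoothness. Following [DMN21], call $h$ *$s$-smooth* if $\mathbf E|h-P_th|\le s\sqrt t$ for all $t>0$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. Boolean functions of surface area $s$ are $O(s)$-smooth. Put
$$\rho^\perp_h(f)=\sup_{WW^T=I}\mathbf E[f(x)h(Wx)].$$

**Theorem 1.7.** Let $s\ge1$, and let $\mathcal C$ be a class of $s$-smooth links $\mathbb R^k\to[-1,1]$ that contains an $\epsilon$-net of size $K$ in $L^1(\gamma_k)$. For $n\ge k$ and $f:\mathbb R^n\to[-1,1]$, one can estimate $\rho_h^\perp(f)$ to $\pm O(\epsilon)$ for all $h\in\mathcal C$ at once, with probability $0.9$, from
$$\mathrm{poly}(ks/\epsilon)+O(\epsilon^{-2}\log K)$$
non-adaptive queries.

For the class of all $s$-smooth links, the net constructed in [DMN21] turns this into a bound of the same form as theirs. For classes whose metric entropy is polynomial, the bound is polynomial in $s$, which is the dependence that [DMN21] suggested might be attainable.

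### 1.4 Techniques

We write $f$ as the sum of a function of $O(k^2/\epsilon^2)$ linear forms and a remainder $r$. The first part is preserved by the section because low-dimensional marginals of the sphere are nearly Gaussian. For $r$ we find a reason for being uncorrelated with all juntas that survives restriction.

**Balancing the gradient.** The method of [DMN21] keeps the large eigenvectors of $\mathbf E[\nabla f\nabla f^T]$, and it uses smoothness to bound their number. We change the metric instead. We choose a matrix $0\prec A\preceq I$ that minimizes a noise sensitivity, integrated over all scales, plus the penalty $\lambda\log\det A^{-1}$. At the minimizer, $A$ differs from $I$ on at most $1/\lambda$ directions, and no direction carries more than $\lambda$ of the normalized gradient. The condition number of $A$ may be enormous, but it enters none of our estimates.

**A differential certificate.** We then write $r=H_Ag$, where $H_A$ is the Ornstein–Uhlenbeck operator with diffusion matrix $A$. The weighted first and second derivatives of $g$ are small in every fixed direction. Given a linear $k$-junta, deleting a part of rank $k$ from $A$ gives an operator that annihilates the junta, and this deletion barely changes $H_Ag$.

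**Restricting the certificate.** The identity $r=H_Ag$ is pointwise, so it can be restricted by the chain rule. For each $k$-dimensional subspace $F\subseteq\mathbb R^m$ we construct a vector field on the sphere that is orthogonal to $F$ and whose divergence is close to a fixed multiple of $r_G$ in $L^1$. Such a divergence is orthogonal to every bounded function of the projection onto $F$. The error is controlled by a few random quantities that do not depend on $F$, so no union bound over juntas is needed.

**Related work.** Ghazi, Kamath and Raghavendra [GKR18] used the substitution $f(Gu)$ to preserve correlations between *fixed* low-degree polynomials, in a dimension that depends on the degree. Theorem 1.2 has no degree parameter and is uniform over juntas chosen after $G$. Its overall shape is that of the regularity and sampling theorems for dense graphs and constraint systems [GGR98, FK99, AFKK03], and Theorem 1.4 is in the spirit of testing by implicit learning [DLM+07]. Gradient-based dimension reduction under smoothness assumptions was also developed for agnostic learning in [DKK+24].

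The balancing step borrows from several sources. Normalizing influences by degree goes back to Talagrand [Tal94] and was used for Boolean juntas in [ITW21]. The log-determinant argument is modeled on the radial isotropic position of a set of vectors [Tyl87, For02]. Adapting an anisotropic smoothing to estimated gradients is an established idea in statistics [HJPS01].

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the trace inner product. For a subspace $V$, $\Pi_V$ is the orthogonal projection onto $V$, and $\mathrm{Av}_Vf=\mathbf E[f(x)\mid\Pi_Vx]$.

### 2.1 Weighted noise operators

All functions in this subsection are polynomials, and inner products are in $L^2(\gamma_n)$. For $A\succeq0$ define
$$H_Ag=\langle Ax,\nabla g\rangle-\operatorname{tr}(A\nabla^2g).$$
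Integration by parts and direct differentiation give
$$\langle g',H_Ag\rangle=\mathbf E\langle\nabla g',A\nabla g\rangle,\qquad \nabla H_Ag=H_A\nabla g+A\nabla g. \tag{1}$$
Taking $g'=H_Ag$ and using both identities yields
$$\|H_Ag\|_2^2=\mathbf E\operatorname{tr}\big((A\nabla^2g)^2\big)+\mathbf E|A\nabla g|^2. \tag{2}$$

Identify the degree-$j$ Hermite component of a function with a symmetric $j$-tensor. For a symmetric matrix $R$, let $T_R$ act on this component as $R^{\otimes j}$. If $\|R\|\le1$, this is the noise operator $T_Rf(x)=\mathbf E_{x'}f(Rx+(I-R^2)^{1/2}x')$. The product rule shows that, for symmetric $X$,
$$\frac{d}{d\theta}\Big|_{\theta=0}\langle f,T_{R+\theta X}f\rangle=\sum_{i,j}X_{ij}\langle\partial_if,T_R\partial_jf\rangle. \tag{3}$$

Suppose $0\preceq A\preceq I$, and use coordinates in which $A=\operatorname{diag}(a_i)$. The Hermite polynomial with multi-index $\alpha$ is an eigenfunction of $H_A$ with eigenvalue $\sum_i a_i\alpha_i$, and of $T_{I-tA}$ with eigenvalue $\prod_i(1-ta_i)^{\alpha_i}$. Since $1-ta\ge(1-t)^a$ for $a,t\in[0,1]$,
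$$\int_0^1T_{I-tA}\,dt\succeq(1+H_A)^{-1}. \tag{4}$$

### 2.2 Useful facts about spheres and Gaussian matrices

**Fact 2.1.**

1. If $N$ has $m$ columns, then $\mathbf E_u|Nu|^4\le3\|N\|_F^4/m^2$.
2. For $j\le m-4$, the first $j$ coordinates of $\sqrt m\,u$ are within total variation distance $2(j+3)/(m-j-3)$ of $\gamma_j$ [DF87].
3. If $\|\Sigma-I\|\le1/2$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is $O(\|\Sigma-I\|_F)$.

The first item follows from the Gaussian fourth moment formula, and the third from Pinsker's inequality.

**Fact 2.2.** Let $Z$ be an $\ell\times j$ standard Gaussian matrix. For symmetric $X$, put $\Xi(X)=Z^TXZ-(\operatorname{tr}X)I$.

1. The entries of $\Xi(X)$ on and above the diagonal are centered and uncorrelated. Moreover, $\mathbf E[\Xi(X)_{ab}\Xi(X')_{ab}]=(1+\mathbf 1_{a=b})\langle X,X'\rangle$.
2. $\mathbf E\|\Xi(X)\|\lesssim\sqrt j\,\|X\|_F+j\|X\|$.
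3. Any matrix $N$ with $\ell$ columns satisfies $\mathbf E\|NZ\|\lesssim\|N\|_F+\sqrt j\,\|N\|$.

*Proof.* The first item is a direct calculation. For a unit vector $v$, Bernstein's inequality gives $|v^T\Xi(X)v|\lesssim\sqrt t\,\|X\|_F+t\|X\|$ with probability at least $1-2e^{-t}$. A union bound over a $1/4$-net of size $9^j$ gives the second item. The third follows by taking $X=N^TN$. ∎

**Lemma 2.3.** If $\Delta$ is a square-integrable, mean-zero function on $(\mathbb R^n,\gamma_n)$ with values in a Euclidean space, then
$$\mathbf E_G\big|\mathbf E_u\Delta(Gu)\big|^2\le\frac1m\mathbf E|\Delta|^2.$$

*Proof.* Let $u,u'$ be independent and put $c=\langle u,u'\rangle$. Given $u$ and $u'$, the vectors $Gu$ and $Gu'$ are $c$-correlated standard Gaussians. The left side therefore equals $\sum_{j\ge1}\mathbf E[c^j]\,\mathbf E|\Delta_j|^2$, where $\Delta_j$ is the degree-$j$ Hermite component. Odd moments of $c$ vanish, and even moments are at most $\mathbf Ec^2=1/m$. ∎

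**Lemma 2.4.** Let $F\subseteq\mathbb R^m$ be a subspace. Let $\xi$ be a polynomial vector field such that $\xi(u)\perp F$ and $\xi(u)\perp u$ for all $u\in\mathbb R^m$. Then $\mathbf E_u[h(\Pi_Fu)\operatorname{div}\xi(u)]=0$ for every bounded $h$.

*Proof.* Suppose first that $h$ is smooth. For smooth compactly supported $\chi$, the gradient of $\chi(|u|^2)h(\Pi_Fu)$ is orthogonal to $\xi$. Hence
$$\int_{\mathbb R^m}\chi(|u|^2)h(\Pi_Fu)\operatorname{div}\xi(u)\,du=0.$$
Let $\chi$ concentrate at $1$. The general case follows by approximating $h$ in $L^1$ of the law of $\Pi_Fu$. ∎

## 3 Reweighted gradients and correlation with linear juntas

This section proves the decomposition behind Theorem 1.2. We state it for polynomials. No bound depends on the degree, so this is enough.

**Theorem 3.1.** Let $f$ be a polynomial with $\|f\|_2\le1$, and let $0<\lambda\le1$. There are a subspace $V$ of dimension at most $1/\lambda$, a matrix $0\prec A\preceq I$ that is the identity on $V^\perp$, and a polynomial $g$ such that
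$$r:=f-\mathrm{Av}_Vf=H_Ag .$$
Moreover, $q=A^{1/2}\nabla g$ and $Q=A^{1/2}(\nabla^2g)A^{1/2}$ satisfy
$$\mathbf E[qq^T+Q^2]\preceq8\lambda I,\qquad \mathbf E|q|^2\le1,\qquad\mathbf E\|Q\|_F^2\le1, \tag{5}$$
and the operator $L=H_{\Pi_{V^\perp}}$ satisfies $\|Lg\|_2\le1$.

The theorem rests on the following lemma.

**Lemma 3.2.** For $f$ and $\lambda$ as above, there is a matrix $0\prec A\preceq I$ with $\operatorname{rank}(I-A)\le1/\lambda$ such that, for every $v\in\mathbb R^n$,
$$\big\|(1+H_A)^{-1/2}\langle v,A^{1/2}\nabla f\rangle\big\|_2^2\le\lambda|v|^2 .$$

**Proof of Theorem 3.1.** Take $A$ from Lemma 3.2, let $V$ be the range of $I-A$, and write $H=H_A$. In an eigenbasis of $A$, the operators $H$, $L$ and $\mathrm{Av}_V$ are all diagonal in the Hermite basis. We have $0\preceq L\preceq H$, and $L\succeq1$ on the kernel of $\mathrm{Av}_V$.

We may therefore define $g=H^{-1}r$ inside this kernel. Then $\|Lg\|_2\le\|r\|_2\le1$, and (1) and (2) give
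$$\mathbf E|q|^2=\langle g,Hg\rangle\le1,\qquad \mathbf E\|Q\|_F^2\le\|Hg\|_2^2\le1 .$$

It remains to prove the matrix inequality. Put
$$p_v=\langle v,A^{1/2}\nabla f\rangle,\qquad p'_v=\langle v,A^{1/2}\nabla r\rangle,\qquad q_v=\langle v,q\rangle .$$
For $v\in V$ we have $p'_v=(I-\mathrm{Av}_V)p_v$, and for $v\in V^\perp$ we have $p'_v=p_v$. Splitting a general $v$ into these two parts, Lemma 3.2 gives
$$\|(1+H)^{-1/2}p'_v\|_2\le\sqrt{2\lambda}\,|v|.$$
Differentiating $Hg=r$ by means of (1), we obtain
$$(1+H)q_v=p'_v+q_{(I-A)v}. \tag{6}$$
Since $(I-A)v\in V$, the last term lies in the kernel of $\mathrm{Av}_V$, where $1+H\succeq2$.

Let $\beta=\max_{|v|\le1}\|(1+H)^{1/2}q_v\|_2$. Applying $(1+H)^{-1/2}$ to (6) gives $\beta\le\sqrt{2\lambda}+\beta/2$, so $\beta^2\le8\lambda$. Finally, by (1),
$$\|(1+H)^{1/2}q_v\|_2^2=\mathbf E\langle v,q\rangle^2+\mathbf E|Qv|^2 .$$
This proves (5). ∎

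**Proof of Lemma 3.2.** Define
$$\Phi(A)=\int_0^1\langle f,(I-T_{I-tA})f\rangle\,\frac{dt}t .$$
This is a polynomial in the entries of $A$, and it is nonnegative for $0\preceq A\preceq I$. Hence $\Phi(A)-\lambda\log\det A$ attains its minimum on the convex set $\{0\prec A\preceq I\}$. Let $A$ be a minimizer.

By (3), the gradient of $\Phi$ at $A$ is the positive semidefinite matrix
$$M_{ij}=\int_0^1\langle\partial_if,T_{I-tA}\partial_jf\rangle\,dt .$$
Again by (3),
$$\operatorname{tr}(AM)=-\int_0^1\frac d{dt}\langle f,T_{I-tA}f\rangle\,dt=\|f\|_2^2-\langle f,T_{I-A}f\rangle\le1 .$$

Put $N=\lambda A^{-1}-M$. Optimality says that $\langle N,A'-A\rangle\le0$ for every feasible $A'$. Taking $A'=A-\theta vv^T$ for small $\theta>0$ shows that $N\succeq0$. Taking $A'=I$ then shows that $N(I-A)=0$.

Thus $A^{1/2}MA^{1/2}=\lambda I-A^{1/2}NA^{1/2}$ lies between $0$ and $\lambda I$, and it equals $\lambda I$ on the range of $I-A$. Its trace is at most $1$, so $\operatorname{rank}(I-A)\le1/\lambda$. By (4), the left side of the claimed inequality is at most $v^TA^{1/2}MA^{1/2}v\le\lambda|v|^2$. ∎

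The next corollary is the Gaussian model for the argument that we will carry out on the sphere.

**Corollary 3.3.** In the setting of Theorem 3.1, every $W\in\mathbb R^{k\times n}$ and every $h:\mathbb R^k\to[-1,1]$ satisfy
$$|\mathbf E[r(x)h(Wx)]|\le\sqrt{8k\lambda}.$$

*Proof.* Let $F$ be the row space of $W$, and let $P$ project onto $A^{1/2}F$. Write $A=A_0+A_1$, where $A_1=A^{1/2}PA^{1/2}$. The range of $A_0$ lies in $F^\perp$. Integrating over $F^\perp$ first, we get $\mathbf E[h(Wx)H_{A_0}g]=0$. By (2) and (5),
$$\|H_{A_1}g\|_2^2=\mathbf E\|PQP\|_F^2+\mathbf E|A^{1/2}Pq|^2\le\operatorname{tr}\big(P\,\mathbf E[Q^2+qq^T]\big)\le8k\lambda .$$
Since $r=H_{A_0}g+H_{A_1}g$, the claim follows. ∎

## 4 Roadmap for proving Theorem 1.2

Take the decomposition of Theorem 3.1 and put $D=\dim V$. We use the subscripts $1$ and $2$ for blocks belonging to $V$ and $V^\perp$. Write
$$G=\begin{pmatrix}B\\ Z\end{pmatrix},\qquad\Sigma=\frac1mBB^T,$$
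where $B$ has $D$ rows. The matrices $B$ and $Z$ are independent and standard Gaussian. The main step is the following theorem, which we prove in Section 5.

**Theorem 4.1.** In the setting of Theorem 3.1, suppose that $1\le k\le1/\lambda$ and that $\delta:=1/(\lambda\sqrt m)\le1/100$. With probability at least $0.995$, we have $\|\Sigma-I\|_F\le50\delta$ and
$$\big|\mathbf E_u[r(Gu)h(W'u)]\big|\lesssim k\sqrt\lambda+\delta$$
simultaneously for all $W'\in\mathbb R^{k\times m}$ and all $h:\mathbb R^k\to[-1,1]$.

**Proof of Theorem 1.2.** Let $c$ be a small absolute constant. Set $\lambda=(c\epsilon/k)^2$ and $C=c^{-6}$. Then $\delta\le c\epsilon$ and $D+k\le2\delta\sqrt m\le m/4$.

Let $f^\circ$ be a truncation of the Hermite expansion of $f$ with $\|f-f^\circ\|_2\le c\epsilon$. Apply Theorem 3.1 to $f^\circ$ to obtain $V$ and $r$. Then
$$f(x)=\bar f(x_1)+r(x)+e(x),$$
where $\bar f=\mathrm{Av}_Vf$ takes values in $[-1,1]$, and $e=(I-\mathrm{Av}_V)(f-f^\circ)$ satisfies $\|e\|_2\le c\epsilon$. By Markov's inequality, $\mathbf E_u|e(Gu)|\le200c\epsilon$ with probability at least $0.995$. Fix a $G$ for which this bound and the conclusion of Theorem 4.1 both hold.

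Both $V^\perp$ and $\ker B$ have dimension at least $k$. Hence every $W$ and every $W'$ can be written as
$$Wx=W_1x_1+NU''x,\qquad W'u=W_1Bu+\sqrt m\,NU'u. \tag{7}$$
Here $W_1$ is $k\times D$, $N$ is $k\times k$, and $U''$ and $U'$ have $k$ orthonormal rows lying in $V^\perp$ and $\ker B$ respectively. Conversely, every pair $(W_1,N)$ arises on both sides. It therefore suffices to show that $W$ and $W'$ are matched when they have the same pair $(W_1,N)$.

The first condition of Definition 1.1 follows from
$$WW^T=W_1W_1^T+NN^T,\qquad \tfrac1mW'W'^T=W_1\Sigma W_1^T+NN^T .$$

For the second, note that $(x_1,U''x)$ has law $\gamma_{D+k}$. By items 2 and 3 of Fact 2.1, the law of $(Bu,\sqrt m\,U'u)$ is within total variation distance $O(\delta)$ of $\gamma_{D+k}$. By (7), the laws of $(x_1,Wx)$ and $(Bu,W'u)$ are also within $O(\delta)$. This compares $\mathbf E\,h(Wx)$ with $\mathbf E_uh(W'u)$, and it gives
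$$\big|\mathbf E[\bar f(x_1)h(Wx)]-\mathbf E_u[\bar f(Bu)h(W'u)]\big|\lesssim c\epsilon .$$
The contribution of $r$ is $O(c\epsilon)$ on the Gaussian side by Corollary 3.3, and on the sphere by Theorem 4.1. The contribution of $e$ is $O(c\epsilon)$ on both sides. Taking $c$ small enough completes the proof. ∎

## 5 Proof of Theorem 4.1

We will repeatedly use
$$D+k\le2\delta\sqrt m,\qquad m^{-1/2}=\delta\lambda. \tag{8}$$
Let $\mathcal E$ be the event $\|\Sigma-I\|_F\le50\delta$, which depends only on $B$. Since $\mathbf E\|\Sigma-I\|_F^2=D(D+1)/m\le2\delta^2$, it has probability at least $0.999$. On $\mathcal E$ we have $\|\Sigma-I\|\le1/2$.

### 5.1 Moving the weights to the section

On $\mathcal E$, define
$$U=(BB^T)^{-1/2}B,\qquad J=U^T\Sigma^{-1/2}A_{11}^{1/2}U+(I-U^TU).$$
The matrix $U$ has $D$ orthonormal rows. The $m\times m$ matrix $J$ plays the role of $A^{1/2}$ on the section. We have $\|J\|\le2$, both $J$ and $J^T$ are the identity on $\ker U$, and
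$$BJ=\sqrt m\,A_{11}^{1/2}U.$$
Because this last identity is exact, the condition number of $A$ will not appear below. If $D=0$, the first block is empty and $J=I$.

For $u\in\mathbb S^{m-1}$, put
$$z=Zu,\qquad Y=\frac1{\sqrt m}Z\,\Pi_{u^\perp},\qquad\Gamma=\begin{pmatrix}U\\YJ\end{pmatrix}.$$
For every $a\in\mathbb R^m$ we then have
$$GJa=\sqrt m\,A^{1/2}\Gamma a+\langle u,Ja\rangle\begin{pmatrix}0\\z\end{pmatrix}. \tag{9}$$
For a symmetric $n\times n$ matrix $X$, define its centered restriction
$$\widetilde X=\Gamma^TX\Gamma-\frac{\operatorname{tr}X_{22}}m\,J^T\Pi_{u^\perp}J .$$

Finally, define the following functions on $\mathbb R^n$:
$$\omega=1+|q|+\|Q\|_F,\qquad\Psi=\frac{qq^T+Q^2}\omega .$$
By (5),
$$\mathbf E\omega^2\le9,\qquad 0\preceq\Psi,\qquad\operatorname{tr}\Psi\le\omega,\qquad\mathbf E\Psi\preceq8\lambda I. \tag{10}$$
Dividing by $\omega$ lets us work with second moments of $q$ and $Q$ only.

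Split $Q=Q^{\rm lg}+Q^{\rm sm}$ spectrally, where $Q^{\rm lg}$ keeps the eigenvalues of absolute value greater than $\omega\sqrt\lambda$. Then
$$-\lambda^{-1/2}\Psi\preceq Q^{\rm lg}\preceq\lambda^{-1/2}\Psi,\qquad\|Q^{\rm sm}\|\le\omega\sqrt\lambda,\qquad\|Q^{\rm sm}\|_F\le\omega. \tag{11}$$
Whenever a function on $\mathbb R^n$ appears in a formula on the sphere, it is evaluated at $Gu$.

### 5.2 Estimates that do not depend on the junta

The first lemma shows that the derivatives of $g$ remain small in every direction of the section.

**Lemma 5.1.** Let $\kappa=\|\mathbf E_u[\Gamma^T\Psi\Gamma]\|$. Then $\mathbf E_G[\mathbf 1_{\mathcal E}\,\kappa]\lesssim\lambda$.

*Proof.* Since $\Psi\succeq0$, we have $\Gamma^T\Psi\Gamma\preceq2U^T\Psi_{11}U+2J^TY^T\Psi_{22}YJ$. So on $\mathcal E$,
$$\kappa\le2\|\mathbf E_u\Psi_{11}\|+8\|\mathbf E_u[Y^T\Psi_{22}Y]\| .$$
The right side is defined for every $G$, and we bound its unconditional expectation. By Lemma 2.3 and (10), the first term has expectation $O(\lambda+m^{-1/2})$.

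For the second term, write $\Psi_{22}=\bar\Psi+\Delta$, where $\bar\Psi$ is the Gaussian mean. By (10), $\|\bar\Psi\|\le8\lambda$ and $\|\bar\Psi\|_F\le\operatorname{tr}\bar\Psi\le3$. For every $u$, we have $\|Y^T\bar\Psi Y\|\le\|Z^T\bar\Psi Z\|/m$. By Fact 2.2, the latter has expectation $O(\lambda+m^{-1/2})$.

It remains to treat $N(u)=Y^T\Delta(Gu)Y$. By (10), both $\mathbf E\|\Delta\|_F^2$ and $\mathbf E(\operatorname{tr}\Delta)^2$ are $O(1)$. For independent $u$ and $u'$,
$$\mathbf E_G\|\mathbf E_uN(u)\|_F^2=\mathbf E\langle N(u),N(u')\rangle .$$
Let $\Pi_0$ project onto $\{u,u'\}^\perp$. Put $N_0=\Pi_0N(u)\Pi_0$ and $N_1=N(u)-N_0$, and define $N_0'$ and $N_1'$ from $N(u')$ in the same way. Then
$$\langle N(u),N(u')\rangle=\langle N_0,N_0'\rangle+\langle N_1,N_1'\rangle .$$

Given $u$, $u'$ and $Gu$, the restriction of $Z$ to $u^\perp$ is standard Gaussian. In a suitable basis of $u^\perp$, the matrix $N_1$ consists of one row and one column of $N(u)$. Fact 2.2 gives
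$$\mathbf E\|N_1\|_F^2\le\frac{2m\,\mathbf E\|\Delta\|_F^2+\mathbf E(\operatorname{tr}\Delta)^2}{m^2}\lesssim\frac1m .$$
The same holds for $N_1'$, so $\mathbf E\langle N_1,N_1'\rangle\lesssim1/m$.

Given $u$, $u'$, $Gu$ and $Gu'$, the restriction of $Z$ to $\{u,u'\}^\perp$ is standard Gaussian. Write $\Delta=\Delta(Gu)$ and $\Delta'=\Delta(Gu')$. By Fact 2.2, the conditional expectation of $\langle N_0,N_0'\rangle$ is
$$\frac{(m-2)(m-1)\langle\Delta,\Delta'\rangle+(m-2)\operatorname{tr}\Delta\operatorname{tr}\Delta'}{m^2}.$$
Its expectation is $O(1/m)$, by Lemma 2.3 for the first summand and Cauchy–Schwarz for the second.

Thus $\mathbf E_G\|\mathbf E_uN(u)\|\lesssim m^{-1/2}$. Since $m^{-1/2}\le\lambda$, the lemma follows. ∎

**Lemma 5.2.** With probability at least $0.995$, the event $\mathcal E$ and all of the following hold:

- **(a)** $\mathbf E_u\big[\omega^2+(Lg)^2+\|\widetilde Q\|_F^2+|\Gamma^Tq|^2\big]\lesssim1$.
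- **(b)** $\mathbf E_u|\langle N,\widetilde Q-U^TQ_{11}U\rangle|\lesssim\delta$, for $N=I$ and for $N=uu^T$.
- **(c)** $\sqrt m\,\mathbf E_u|\langle YJJ^Tu,q_2\rangle|\lesssim\delta$.
- **(d)** $\mathbf E_u\|\widetilde{Q^{\rm sm}}\|\lesssim\sqrt\lambda$.
- **(e)** $\kappa\lesssim\lambda$.

*Proof.* By Markov's inequality, it suffices to prove each bound in expectation over $G$, after multiplying by $\mathbf 1_{\mathcal E}$. For (e) this is Lemma 5.1.

For the others, condition on $u$, on $B\in\mathcal E$ and on $z$. This fixes $Gu$, $U$ and $J$, while $\sqrt m\,Y$ remains standard Gaussian on $u^\perp$. Denote the conditional expectation by $\mathbf E'$. For fixed symmetric $X$,
$$\widetilde X-U^TX_{11}U=U^TX_{12}YJ+J^TY^TX_{21}U+J^T\Big(Y^TX_{22}Y-\frac{\operatorname{tr}X_{22}}m\Pi_{u^\perp}\Big)J .$$
Fact 2.2 therefore gives
$$\mathbf E'\|\widetilde X\|_F^2\lesssim\|X\|_F^2,\qquad\mathbf E'\|\widetilde X\|\lesssim\|X\|+\frac{\|X\|_F}{\sqrt m}. \tag{12}$$

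Now pair the same identity with a fixed symmetric $N$ with $\|N\|\le1$. Each linear term has variance at most $\|X_{21}UNJ^T\|_F^2/m$. The quadratic term has variance $O(\|JNJ^T\|_F^2\|X\|_F^2/m^2)$, and $\|JNJ^T\|_F^2\le16m$. Hence
$$\mathbf E'\langle N,\widetilde X-U^TX_{11}U\rangle^2\lesssim\frac{\|X\|_F^2}m. \tag{13}$$
Similarly,
$$\mathbf E'|\Gamma^Tq|^2\lesssim|q|^2,\qquad m\,\mathbf E'\langle YJJ^Tu,q_2\rangle^2=|\Pi_{u^\perp}(JJ^T-I)u|^2|q_2|^2\lesssim|Uu|^2|q|^2. \tag{14}$$

Remove the conditioning and recall that $Gu\sim\gamma_n$. Item (a) follows from Theorem 3.1, (10), (12) and (14). Item (b) follows from (13). For (c), Cauchy–Schwarz and (14) give the bound $O(\sqrt{D/m})$, which is $O(\delta)$ by (8). Item (d) follows from (11) and (12). ∎

### 5.3 The vector field

From now on, fix a $G$ that satisfies Lemma 5.2. The rest of the argument is deterministic.

Let $F$ be the row space of an arbitrary $W'\in\mathbb R^{k\times m}$, and let $P$ project onto $J^TF$. Then $P$ has rank at most $k$. For $u\in\mathbb R^m$, define
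$$S=J(I-P)J^T,\qquad\Theta(u)=\langle u,Su\rangle S-(Su)(Su)^T,\qquad\xi(u)=\Theta(u)\nabla\varphi(u),$$
where $\varphi(u)=g(Gu)$. The range of $S$ is orthogonal to $F$, and $\Theta(u)u=0$. So Lemma 2.4 applies to $\xi$, and for every $h:\mathbb R^k\to[-1,1]$,
$$\big|\mathbf E_u[r(Gu)h(W'u)]\big|\le\mathbf E_u\Big|r(Gu)+\frac1m\operatorname{div}\xi(u)\Big|. \tag{15}$$

To compute the right side, put
$$y=(I-P)J^Tu,\qquad\Lambda=|y|^2(I-P)-yy^T,\qquad b=(\operatorname{tr}S)\,y-(I-P)J^TJy .$$

**Lemma 5.3.** On the unit sphere, $r(Gu)+\frac1m\operatorname{div}\xi(u)=e_1+e_2+e_3$, where
$$e_1=\Big(1-\frac{\operatorname{tr}\Theta}m\Big)Lg,\qquad e_2=\langle\Lambda,\widetilde Q\rangle-\operatorname{tr}Q_{11},\qquad e_3=\langle A_{11}^{1/2}Bu,q_1\rangle-\frac{\langle b,\Gamma^Tq\rangle}{\sqrt m}.$$

*Proof.* We have $Su=Jy$ and $\langle u,Su\rangle=|y|^2$. It follows that $\Theta=J\Lambda J^T$ and $\Lambda J^Tu=0$. Direct differentiation gives
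$$\sum_i\partial_i\Theta_{ij}=\big(S^2u-(\operatorname{tr}S)Su\big)_j=-(Jb)_j .$$
Also, $\langle u,Jb\rangle=|y|^2\operatorname{tr}S-|Su|^2=\operatorname{tr}\Theta$. Thus
$$\operatorname{div}\xi=\langle\Theta,\nabla^2\varphi\rangle-\langle Jb,\nabla\varphi\rangle .$$

The last term of (9) vanishes when $a$ is in the range of $\Lambda$. Moreover, $\langle\Lambda,J^T\Pi_{u^\perp}J\rangle=\operatorname{tr}\Theta$. Hence
$$\langle\Theta,\nabla^2\varphi\rangle=m\langle\Lambda,\Gamma^TQ\Gamma\rangle=m\langle\Lambda,\widetilde Q\rangle+(\operatorname{tr}\Theta)\operatorname{tr}Q_{22}.$$
Applying (9) with $a=b$, and recalling that $A$ is the identity on $V^\perp$, we get
$$\langle Jb,\nabla\varphi\rangle=\sqrt m\,\langle b,\Gamma^Tq\rangle+(\operatorname{tr}\Theta)\langle z,q_2\rangle .$$
At the point $Gu$ we have
$$Lg=\langle z,q_2\rangle-\operatorname{tr}Q_{22},\qquad r=H_Ag=Lg+\langle A_{11}^{1/2}Bu,q_1\rangle-\operatorname{tr}Q_{11}.$$
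Combining these identities proves the lemma. ∎

### 5.4 Proof of the theorem

By (15) and Lemma 5.3, it remains to show that $\mathbf E_u|e_i|\lesssim k\sqrt\lambda+\delta$ for $i=1,2,3$.

Let $\tau=|Uu|+|PJ^Tu|$. By Fact 2.1 and (8),
$$(\mathbf E_u\tau^4)^{1/2}\lesssim\frac{D+k}m\lesssim\frac\delta{\sqrt m}\le\delta^2. \tag{16}$$
The matrix $J$ is block diagonal with respect to $\ker U$ and its complement, and it is the identity on $\ker U$. Also $|y|^2=|J^Tu|^2-|PJ^Tu|^2$. Therefore
$$|y|\le2,\qquad|y-u|\lesssim\tau,\qquad\big||y|^2-1\big|\lesssim\tau^2,\qquad|\operatorname{tr}S-m|\lesssim D+k. \tag{17}$$

**The term $e_1$.** Since $\operatorname{tr}\Theta=|y|^2\operatorname{tr}S-|Jy|^2$, we have
$$\Big|1-\frac{\operatorname{tr}\Theta}m\Big|\lesssim\tau^2+\frac{D+k}m.$$
By Cauchy–Schwarz, (16) and Lemma 5.2(a), $\mathbf E_u|e_1|\lesssim\delta$.

**The term $e_2$.** Expand
$$\langle\Lambda,\widetilde Q\rangle=|y|^2\operatorname{tr}\widetilde Q-|y|^2\operatorname{tr}(P\widetilde Q)-y^T\widetilde Qy.$$
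Using (17) and $|\operatorname{tr}\widetilde Q|\le\sqrt m\|\widetilde Q\|_F$, we get
$$|e_2|\lesssim|\operatorname{tr}\widetilde Q-\operatorname{tr}Q_{11}|+|u^T\widetilde Qu|+(\sqrt m\,\tau^2+\tau)\|\widetilde Q\|_F+|\operatorname{tr}(P\widetilde Q)|.$$
The first term has mean $O(\delta)$ by Lemma 5.2(b). So does the second, by (a), (b), (16) and the bound $|u^TU^TQ_{11}Uu|\le\tau^2\omega$. The third has mean $O(\delta)$ by (a) and (16).

For the fourth, (10) and (11) give
$$|\operatorname{tr}(P\widetilde Q)|\le\frac1{\sqrt\lambda}\Big(\operatorname{tr}(P\,\Gamma^T\Psi\Gamma)+\frac{4k\omega}m\Big)+k\|\widetilde{Q^{\rm sm}}\|.$$
The projection $P$ does not depend on $u$, so $\mathbf E_u\operatorname{tr}(P\,\Gamma^T\Psi\Gamma)\le k\kappa$. By (a), (d) and (e), the fourth term has mean $O(k\sqrt\lambda)$.

**The term $e_3$.** By (8) and (17),
$$\frac b{\sqrt m}=\sqrt m\,J^Tu-\sqrt m\,PJ^Tu+b',\qquad|b'|\lesssim\delta .$$
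Also $\sqrt m\,UJ^Tu=A_{11}^{1/2}\Sigma^{-1}Bu$. It follows that
$$|e_3|\le|(I-\Sigma^{-1})Bu|\,|q|+\sqrt m\,|\langle YJJ^Tu,q_2\rangle|+|b'|\,|\Gamma^Tq|+\sqrt m\,|PJ^Tu|\,|P\Gamma^Tq|.$$
We have
$$\mathbf E_u|(I-\Sigma^{-1})Bu|^2=\operatorname{tr}\big((I-\Sigma^{-1})^2\Sigma\big)\lesssim\delta^2.$$
Together with (a) and (c), this shows that the first three terms have mean $O(\delta)$.

By Cauchy–Schwarz, the mean of the fourth is at most
$$\big(m\,\mathbf E_u[|PJ^Tu|^2\omega]\big)^{1/2}\Big(\mathbf E_u\frac{|P\Gamma^Tq|^2}\omega\Big)^{1/2}\lesssim\sqrt k\cdot\sqrt{k\kappa}\lesssim k\sqrt\lambda .$$
Here the first factor is bounded using Fact 2.1 and (a), and the second using $qq^T/\omega\preceq\Psi$.

None of the implied constants depends on $W'$ or $h$. This proves Theorem 4.1. ∎

## 6 Testing and learning on the section

### 6.1 Classes of bounded VC dimension

We use the following uniform convergence theorem [LLS01]. For a class of VC dimension $v$ and any distribution of labeled examples, $O((v+1)/\epsilon^2)$ independent examples estimate the error of every member to $\pm\epsilon/2$, with probability $0.99$.

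**Proof of Theorem 1.4.** Suppose that $n\ge m$. Draw $G$, draw $O((v+1)/\epsilon^2)$ independent points $u_i\sim\sigma$, and query $f(Gu_i)$. Output the least empirical error of a member of $\mathsf{Lin}_m(\mathcal C)$ on the examples $(u_i,f(Gu_i))$.

Given $G$, these examples are independent. So with probability $0.99$ the output is within $\epsilon/2$ of $(1-\rho_{\mathcal C}(f_G))/2$. By Corollary 1.3, with probability $0.99$ this number is within $\epsilon/2$ of the distance from $f$ to $\mathsf{Lin}_n(\mathcal C)$.

If $n<m$, then $\mathsf{Lin}_n(\mathcal C)$ has VC dimension at most $v$, and we use independent Gaussian points directly. ∎

**Proof of Corollary 1.5.** Intersections of $k$ halfspaces in $\mathbb R^m$ have VC dimension $O(mk\log(2k))$ [BEHW89]. This gives the first item.

A class decided by a program with $p$ real parameters and $t'$ arithmetic operations and comparisons has VC dimension $O(pt')$ [GJ95]. Applying $W'$ adds $km$ parameters and $O(km)$ operations. Hence $v=O((t+km)^2)$ in the second item.

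For the third, a network whose input weights have rank at most $k$ is a network on $k$ inputs composed with a linear map. Order the neurons, and let each one read all $k$ inputs and all earlier neurons. This single architecture contains all the networks in question and has $t=O(N^2)$. Taking $k=N$ removes the rank restriction. ∎

### 6.2 The largest Fourier coefficient

**Proof of Theorem 1.6.** The quantity to be estimated is $\rho_{\mathcal C}(f)$ for $k=1$ and $\mathcal C=\{t\mapsto\cos(t+b):b\in\mathbb R\}$. Adding dummy coordinates does not change it, so we may assume that $n\ge m=m(1,\epsilon)$. By Corollary 1.3, it suffices to estimate
$$M=\sup_{w\in\mathbb R^m}|\widehat\mu(w)|,\qquad\text{where }\mu=f_G\,\sigma\text{ and }\widehat\mu(w)=\mathbf E_u[f_G(u)e^{i\langle w,u\rangle}].$$

For $j\ge2$, let $\nu_j$ be the density of the convolution power $\sigma^{*j}$, and let $c_j=\int\nu_j^2$. The inner product of two uniform unit vectors has density proportional to $(1-t^2)^{(m-3)/2}$. A change of variables shows that $\nu_2(a)\le m^{O(m)}/|a|$ on its support $\{|a|\le2\}$. By Young's inequality, $c_j\le c_2\le m^{O(m)}$.

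The signed measure $\mu^{*j}$ has density
$$\nu_j(a)\,\mathbf E\Big[\prod_{i\le j}f_G(u_i)\ \Big|\ u_1+\dots+u_j=a\Big].$$
Let $I_j$ be the integral of the square of this density. Draw $a$ with density $\nu_j^2/c_j$, and then draw two independent $j$-tuples of uniform unit vectors, each conditioned to have sum $a$. The product of the $2j$ values of $f_G$ has mean $I_j/c_j$. Thus $O(c_2^2\epsilon^{-4j})$ repetitions estimate $I_j$ to $\pm\epsilon^{2j}$ with probability $0.99$. This determines $I_j^{1/(2j)}$ to $\pm\epsilon$.

By Plancherel's theorem, $I_j=(2\pi)^{-m}\int|\widehat\mu|^{2j}$. The function $\widehat\mu$ is $1$-Lipschitz, so $|\widehat\mu|\ge M-\epsilon$ on some ball of radius $\epsilon/2$. Consequently,
$$(\epsilon/m)^{O(m)}(M-\epsilon)_+^{2j}\le I_j\le M^{2j-4}I_2\le M^{2j-4}m^{O(m)} .$$
For $j=\lceil m\epsilon^{-1}\log(m/\epsilon)\rceil$, this gives $|I_j^{1/(2j)}-M|\lesssim\epsilon$. The queries are non-adaptive, and their number is $\exp(\mathrm{poly}(1/\epsilon))$. Rescaling $\epsilon$ completes the proof. ∎

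### 6.3 Learning the link up to rotation

**Proof of Theorem 1.7.** The map $h\mapsto\rho_h^\perp(f)$ is $1$-Lipschitz in $L^1(\gamma_k)$, so it suffices to treat the $K$ members of the net. Replace each of them by its image under $P_t$, with $t=\epsilon^2/s^2$. This changes $\rho_h^\perp(f)$ by at most $\epsilon$. Since $P_t$ maps $[-1,1]$-valued functions to $t^{-1/2}$-Lipschitz functions, the links are now $\ell$-Lipschitz with $\ell=s/\epsilon$.

Let $\epsilon'=\epsilon/(\ell\sqrt k)$ and $m=m(k,\epsilon')$. Suppose that $n\ge m$, and apply Theorem 1.2 with error $\epsilon'$.

If $WW^T=I$ and $W'$ is matched with $W$, then $R=W'W'^T/m$ satisfies $\|R-I\|\le\epsilon'$. The matrix $W''=R^{-1/2}W'$ satisfies $W''W''^T=mI$, and
$$\mathbf E_u|h(W'u)-h(W''u)|\le\ell\,\|R^{1/2}-I\|_F\le\epsilon .$$
The same correction applies in the other direction, starting from a $W'$ with $W'W'^T=mI$. Hence
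$$\Big|\rho_h^\perp(f)-\sup_{W'W'^T=mI}\mathbf E_u[f_G(u)h(W'u)]\Big|\lesssim\epsilon .$$

The expectation is $\ell$-Lipschitz in $W'/\sqrt m$ with respect to the Frobenius norm. These matrices have an $(\epsilon/\ell)$-net of size at most $(3\sqrt k\,\ell/\epsilon)^{km}$. By Hoeffding's inequality and a union bound,
$$O\Big(\epsilon^{-2}\big(\log K+km\log(ks/\epsilon)\big)\Big)$$
independent queries to $f_G$ estimate the correlations of all pairs from the two nets to $\pm\epsilon$, with probability $0.99$. For each link we output the largest estimate. Since $m=\mathrm{poly}(ks/\epsilon)$, the number of queries is as claimed.

If $n<m$, the same net argument applies directly in $\mathbb R^n$. ∎
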